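# When Maximal Mean Variance Needs No Condition on the Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal mean variance (MMV) method of Chen, Wu, Yao and Zhang (2018) reduces dimension by maximizing a rank index over projections. We determine the classification models in which its leading direction is correct for all predictor densities and class proportions. They are exactly the single-index models in which the odds between any two classes are monotone. Neither the link nor the order of the classes has to be known. The proof rests on a four-point identity, which also gives a data processing inequality for Chatterjee's correlation in its response argument. Under a quantitative form of monotone odds, and with any predictor density, MMV recovers the index ranking with squared error of order $\{p\log(en/p)+R\}/n$ for $R$ classes. The first term, including its logarithm, is minimax optimal. Without monotone odds, MMV can be almost orthogonal to the truth even for standard normal predictors.

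*Keywords*: Central subspace; Chatterjee's correlation; Mean variance index; Minimax rate; Total positivity.

*MSC2020 subject classifications*: Primary 62H30; secondary 62G20, 60E15.

## 1 Introduction

Sufficient dimension reduction usually pays for an unknown link with an assumption on the predictors. Sliced inverse regression (Li, 1991) needs the linearity condition. Methods that avoid it commonly smooth the link (Xia et al., 2002) or model the dependence among the predictors (Li and Dong, 2009).

For classification, Chen et al. (2018) proposed to maximize the mean variance (MV) index of Cui, Li and Zhong (2015), and presented freedom from such assumptions as a main advantage. They showed that the first direction is Fisher's in the two-class normal model. It is not obvious why this should extend. The index is a multiple of the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), with the projection in the role of the *response*. By Jensen's inequality, noise in the conditioning variable cannot increase that coefficient. No such principle protects the response, and a wrong projection is precisely a noisy response. We therefore ask: for which links is MMV correct whatever the distribution of the predictors?

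The closest positive result concerns the maximum rank correlation estimator of Han (1987), which needs no linearity condition but uses a known order of the responses. Sherman (1993) gave its limit theory. Fan, Han, Li and Zhou (2020) obtained the squared rate $p/n$ under smoothness and exponential moment conditions that restrict the design. Maximizing MV over all orderings is also a linear arrangement problem. Laurent and Seminaroti (2015) solved such problems for similarities that decrease away from the diagonal, a property that fails here even for the logistic link. Fuchs and Wang (2026) and Rockel (2026) compare Chatterjee's coefficient with other coefficients under positive dependence, whereas we need to compare its values for different responses.

In this article, we answer the question by a necessary and sufficient condition, and derive the rate of MMV when the design is unrestricted and the classes are unordered. Two ideas are borrowed. Our identity extends Lehmann's (1951) four-point expression for the two-sample Cramér–von Mises distance. For the rate we follow Clémençon, Lugosi and Vayatis (2008) in bounding the variance of a Hoeffding projection by the excess risk. The new step is to prove such a bound for every design.

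Section 2 gives the identity and Section 3 the characterization. Section 4 treats estimation, Section 5 contains examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Method

### 2.1 Mean variance index

Let $Y\in\{1,\dots,R\}$ with $p_r=\mathbb P(Y=r)>0$. Let $Z$ have a continuous distribution function $F$, and let $F_r$ be its distribution function in class $r$. The index is
$$MV(Z|Y)=\sum_r p_r\int (F_r-F)^2\,dF .$$
Chatterjee's coefficient for the dependence of $Z$ on $Y$ equals $6MV(Z|Y)$.

Throughout, the predictor $X\in\mathbb R^p$ has a density. An *MMV direction* is a unit vector maximizing $MV(b)=MV(b^{\mathsf T}X|Y)$. This is the first step of the sequential procedure of Chen et al. (2018).

### 2.2 A four-point identity

For a random vector $T$, put $\eta_r(t)=\mathbb P(Y=r\mid T=t)$ and
$$k(t,t')=\sum_r\frac{\eta_r(t)\eta_r(t')}{p_r},\qquad m^{rs}(t,t')=\eta_r(t)\eta_s(t')-\eta_s(t)\eta_r(t').$$
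Write $k_{ij}$ and $m^{rs}_{ij}$ for their values at $(T_i,T_j)$.

**Lemma 1.** *Let $W$ have a continuous distribution, with $W\perp Y\mid T$. Take four independent copies of $(T,W)$ and number them so that $W_1<\dots<W_4$. Let $\lambda_{rs}$ be the probability that two draws of $W$ from class $r$ and two from class $s$, all independent, span disjoint intervals. Then*
$$12\,MV(W|Y)+1=3\sum_{r,s}p_rp_s\lambda_{rs}=\mathbb E(k_{12}k_{34}).\tag{2.1}$$

Thus a score acts only by splitting four points into a lower and an upper pair. There are three possible splits, and the Cauchy–Binet formula compares them:
$$k_{12}k_{34}-k_{13}k_{24}=\sum_{r<s}\frac{m^{rs}_{14}m^{rs}_{23}}{p_rp_s},\qquad k_{12}k_{34}-k_{14}k_{23}=\sum_{r<s}\frac{m^{rs}_{13}m^{rs}_{24}}{p_rp_s}.\tag{2.2}$$

## 3 MMV in classification

### 3.1 Monotone odds

Take $T=Z$ real. We say that $(Z,Y)$ has *monotone odds* if, for each pair $r,s$, the function $m^{rs}(z,z')$ is nonnegative for all $z<z'$ or nonpositive for all $z<z'$. For a positive link, this says that every ratio $\eta_r/\eta_s$ is monotone. The property does not depend on how the classes are numbered.

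**Theorem 1 (Data processing).** *Let $Z$ and $W$ have continuous distributions, with $W\perp Y\mid Z$. If $(Z,Y)$ has monotone odds, then*
$$MV(W|Y)\le MV(Z|Y).$$

The same inequality follows for Chatterjee's coefficient when $Y$ is real and $(Y,Z)$ has a density that is totally positive of order two. Indeed, grouping $Y$ into intervals gives monotone odds, and martingale convergence applies as the grouping is refined.

### 3.2 Index model

A *link* is a continuous map $\eta:\mathbb R^p\to(0,1)^R$ with $\sum_r\eta_r=1$. For an everywhere positive density $f$ and weights $w\in(0,\infty)^R$, let $P_{f,w}$ be the law
$$\mathbb P(X\in dx,\,Y=r)\ \propto\ w_r\,\eta_r(x)f(x)\,dx .$$
Here $f$ is the design. The weights allow the classes to be sampled at different rates, as in a case–control study. All these laws have the same central subspace,
$$S=\{v:\eta(x+tv)=\eta(x)\text{ for all }x,t\}^{\perp}.$$

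**Theorem 2 (Characterization).** *Suppose $0<\dim S<p$. The following are equivalent.*

*(a) Under every $P_{f,w}$, some MMV direction lies in $S$.*

*(b) Under every $P_{f,w}$, every MMV direction lies in $S$.*

*(c) $S$ is spanned by one vector $\beta$, and each $\eta_r(x)/\eta_s(x)$ is a monotone function of $\beta^{\mathsf T}x$.*

*When $R=2$, it suffices to assume (a) for $w=(1,1)$.*

In particular, for every link with $2\le\dim S<p$, there is a population in which even the first MMV direction leaves the central subspace.

### 3.3 Other weightings of the index

One may reweight the index, as in the Anderson–Darling choice $\omega(u)=1/\{u(1-u)\}$:
$$MV_\omega(Z|Y)=\sum_rp_r\int(F_r-F)^2\,\omega(F)\,dF .$$
Theorem 1 singles out the original choice of Cui et al. (2015).

**Proposition 1.** *Let $\omega\ge0$ be continuous on $(0,1)$, with $\int u(1-u)\omega(u)\,du<\infty$. Theorem 1 holds for $MV_\omega$, for all $R$, if and only if $\omega$ is constant.*

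## 4 Convergence rate and optimality

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $Y\perp X\mid\beta^{\mathsf T}X$ and $\|\beta\|=1$. We use the unsmoothed statistic of Cui et al. (2015),
$$MV_n(b)=\frac1n\sum_{j}\sum_r\hat p_r\{\hat F_r(b^{\mathsf T}X_j)-\hat F(b^{\mathsf T}X_j)\}^2 .$$
Here hats denote empirical proportions and empirical distribution functions, and empty classes are omitted.

Suppose $\beta$ has at most $q\le\min(n,p)$ nonzero coordinates, so that $q=p$ imposes no sparsity. Let $\hat\beta$ maximize $MV_n$ over the unit vectors with at most $q$ nonzero coordinates that produce no ties.

Let $U_b$ be the probability integral transform of $b^{\mathsf T}X$. Euclidean error cannot be controlled uniformly over designs, since the coordinates can be rescaled. We therefore compare rankings, using the pseudometric $\delta$ defined by
$$\delta^2(b,\beta)=\min_\pm\mathbb E(\cos\pi U_b\pm\cos\pi U_\beta)^2=1-|\mathrm{corr}(\cos\pi U_b,\cos\pi U_\beta)| .$$
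Write $\mathbb P(Y=r\mid X)=p_ra_r(U_\beta)$. We need two conditions.

(1) For $r<s$ there are signs $\sigma_{rs}$ and numbers $\gamma_{rs}\ge0$, with $\sum_{r<s}p_rp_s\gamma_{rs}^2\ge\gamma>0$, such that
$$\sigma_{rs}\{a_r(u)a_s(v)-a_s(u)a_r(v)\}\ge\gamma_{rs}(v-u),\qquad 0<u<v<1 .$$

(2) Each $a_r$ is bounded by $L$ and has total variation at most $L$.

Condition (1) quantifies monotone odds. For two classes, it bounds the slope of the link away from zero on the quantile scale. Condition (2) allows jumps. Both can hold uniformly in $R$: if $a_r(u)=1+c_r(2u-1)$ with $|c_r|\le1$ and $\sum p_rc_r=0$, then $\gamma=4\sum p_rc_r^2$ and $L=2$. Neither condition involves moments of $X$ or the law of $X$ given $\beta^{\mathsf T}X$.

**Theorem 3 (Rate).** *Under Conditions (1) and (2), there are constants $C_1,C_2$, depending only on $\gamma$ and $L$, such that*
$$\mathbb E\,\delta^2(\hat\beta,\beta)\le C_1\,\mathbb E\{MV(\beta)-MV(\hat\beta)\}\le C_2\,\frac{q\log(en/q)+\log\binom pq+R}{n}.$$
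*If $X$ is spherically symmetric, the angle between the lines spanned by $b$ and $\beta$ is at most $\pi\delta(b,\beta)$.*

The bound covers sparse models with $p>n$. For regular designs and ordered responses, the rate of Fan et al. (2020) has no logarithm. The next result shows that the logarithm is unavoidable when the design is arbitrary.

**Theorem 4 (Optimality).** *Let $R=2$ and $\mathbb P(Y=1\mid X)=1/4+U_\beta/2$, so that Conditions (1) and (2) hold with $\gamma=1$ and $L=3/2$. There is an absolute constant $c>0$ such that, whenever $4\le p\le n$, some density of $X$ satisfies*
$$\inf_{\tilde\beta}\ \sup_{\beta}\ \mathbb E\,\delta^2(\tilde\beta,\beta)\ge c\,\frac{p\log(en/p)}n .$$
*The infimum is over all estimators, which may use this density and the form of the link.*

## 5 Examples

The following models are evaluated exactly, so no simulation is involved.

**Model I.** Let $X\mid Y=r\sim N(\mu_0+c_r\mu,\Sigma)$, with $\mu\neq0$ and the $c_r$ not all equal. The odds are monotone in $\mu^{\mathsf T}\Sigma^{-1}X$, so MMV returns Fisher's direction for any number of classes. It still does so after selection with any positive probability depending on $X$, which may destroy normality.

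**Model II.** Let $Y$ record which of $R$ intervals contains $\beta^{\mathsf T}X+\varepsilon$, with $\varepsilon$ independent of $X$ and the labels scrambled. If $\varepsilon$ has a positive log-concave density $g$, then $g(y-z)$ is totally positive of order two (Karlin, 1968), and MMV is correct for all designs. This covers ordered logit and probit models. If $\varepsilon$ is Cauchy and $R\ge3$, the odds of the second interval against the first tend to zero at both ends. By Theorem 2, MMV then fails in some population. Hence stochastic monotonicity is not enough.

**Model III.** Let $X\sim N(0,I_p)$ with $p\ge2$, and let $\|\beta\|=1$. Let $\phi$ and $\psi$ be the $N(0,1)$ and $N(t,1/2)$ densities, where $t>0$. The ratio $\psi'/\phi$ is bounded, so for small $c>0$ we can define a binary response by
$$\mathbb P(Y=1\mid X)=\tfrac12+c\,(\psi'/\phi)(\beta^{\mathsf T}X).$$

**Proposition 2.** *In Model III, every MMV direction $b$ satisfies $0<(b^{\mathsf T}\beta)^2\le5/t^2$.*

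Thus the direction becomes orthogonal to $\beta$ as $t\to\infty$, although the signal also becomes weak. For $t\ge3$, the orthogonal complement of $b$ still contains a direction with positive index. Theorem 3 of Chen et al. (2018) asserts that, for standard normal predictors, the number of MMV steps equals the number of indices. That assertion therefore needs a further assumption.

## 6 Conclusion

MMV is valid for all designs and class proportions exactly under a single index with monotone odds. Under Conditions (1) and (2), it attains the minimax order in $n$ and $p$ without knowing the link or the order of the classes. We have not shown that the term $R/n$ is optimal, and our bounds concern the global maximizer, whose computation we do not address. For $R\ge3$, it remains open which links work when only the design, and not the sampling weights, may vary.

## 7 Appendix

### 7.1 Proofs of Lemma 1 and Theorem 1

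Form a *pair* by choosing class $r$ with probability $p_r$ and drawing two independent copies of $(T,W)$ from that class. Let $F,F_r$ refer to $W$, and put $Q=\sum p_rF_r^2$. The larger $W$ in a pair has distribution function $Q$, and the smaller has survival function $1-2F+Q$. Also $\int Q\,dF=MV(W|Y)+1/3$. Hence, for two independent pairs, the first lies entirely below the second with probability
$$\int(1-2F+Q)\,dQ=2\int Q\,dF-\tfrac12=2MV(W|Y)+\tfrac16 .$$
This probability is $\frac12\sum p_rp_s\lambda_{rs}$. A pair has density $k(t,t')$ with respect to two independent copies of $(T,W)$, and the event consists of 4 of the 24 orderings. So the probability also equals $\mathbb E(k_{12}k_{34})/6$. This proves Lemma 1.

For Theorem 1, take $T=Z$ and number four copies of $(Z,W)$ so that $Z_1<\dots<Z_4$. Let $A$ and $A'$ be the events that $W$ splits them as $\{1,3\},\{2,4\}$ and as $\{1,4\},\{2,3\}$, respectively. Applying (2.1) to both scores and then using (2.2) gives
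$$12\{MV(Z|Y)-MV(W|Y)\}=\sum_{r<s}\frac{\mathbb E\big(m^{rs}_{14}m^{rs}_{23}1_A+m^{rs}_{13}m^{rs}_{24}1_{A'}\big)}{p_rp_s}.\tag{7.1}$$
Under monotone odds every product is nonnegative. ∎

### 7.2 Proof of Theorem 2

By Pólya's theorem, MV is continuous under convergence in law of $(W,Y)$ when $W$ has a continuous limit law. Classes of limiting probability zero drop out. In particular, MMV directions exist, so (b) implies (a). By compactness of the sphere, maxima over directions also pass to such limits.

Assume (c). Weights preserve monotone odds. If $b$ is not parallel to $\beta$, then $(Z,W)=(\beta^{\mathsf T}X,b^{\mathsf T}X)$ has a positive density on $\mathbb R^2$. Some odds ratio is nonconstant, so $m^{rs}_{14}m^{rs}_{23}1_A>0$ with positive probability. Thus (7.1) is positive, which gives (b).

Now assume (a). Let $f_0$ be a density on $S$, let $w\neq0$ be nonnegative, and let $(T,Y)$ have law proportional to $w_r\eta_r(t)f_0(t)\,dt$. Let $h:S\to\mathbb R$ be measurable and let $\zeta$ be an independent standard normal variable. Then, for every $\epsilon>0$,
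$$\max_{b\in S,\ \|b\|=1}MV(b^{\mathsf T}T|Y)\ge MV(h(T)+\epsilon\zeta\,|\,Y).\tag{7.2}$$
To see this for positive $f_0$ and $w$, complete $T$ to a vector $X$ by taking one coordinate in $S^\perp$ equal to $h(T)+\epsilon\zeta$ and the others independent normal. Then apply (a). The general case follows by approximation in total variation.

**Step 1: each odds ratio is a monotone function of one projection.** Fix $r\ne s$. Take $f_0$ normal, $w$ the indicator of $\{r,s\}$, and $h=\theta:=\eta_s/(\eta_r+\eta_s)$. For four copies of $T$, let $M$ be the largest of the three products $k_{12}k_{34}$, $k_{13}k_{24}$, $k_{14}k_{23}$.

Almost surely, for small $\epsilon$, the order of the values $\theta(T_i)+\epsilon\zeta_i$ is compatible with that of the $\theta(T_i)$. By (2.2), its split then attains $M$. So the right side of (7.2) tends to $(\mathbb EM-1)/12$ as $\epsilon\to0$. Consequently, the split made by a maximizer $b\in S$ attains $M$ almost surely. By (2.2) and continuity,
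$$\{\theta(x')-\theta(x)\}\{\theta(y')-\theta(y)\}\ge0$$
whenever $\max(b^{\mathsf T}x,b^{\mathsf T}y)<\min(b^{\mathsf T}x',b^{\mathsf T}y')$.

For each $z\in\mathbb R$, the differences $\theta(x')-\theta(x)$ with $b^{\mathsf T}x<z<b^{\mathsf T}x'$ are therefore all nonnegative or all nonpositive. The two corresponding sets of $z$ are closed and cover $\mathbb R$. If they meet, $\theta$ is constant. Otherwise one of them is $\mathbb R$, and by continuity $\theta$ is a monotone function of $b^{\mathsf T}x$. In either case,
$$\log(\eta_r/\eta_s)(x)=h_{rs}(b_{rs}^{\mathsf T}x)$$
with $h_{rs}$ continuous and monotone. This proves (c) if $R=2$ or $\dim S=1$.

**Step 2: a second index forces a multinomial logit.** Suppose $\dim S\ge2$. The ratios $\eta_r/\eta_1$ determine $\eta$. So, after relabelling, $h_{21}$ and $h_{31}$ are nonconstant and $b_{21},b_{31}$ are linearly independent. We have
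$$h_{21}(b_{21}^{\mathsf T}x)-h_{31}(b_{31}^{\mathsf T}x)=h_{23}(b_{23}^{\mathsf T}x).$$
The left side depends on both projections and on nothing else. Hence $b_{23}=\alpha b_{21}+\alpha'b_{31}$ with $\alpha\alpha'\ne0$, and $h_{21}(u)-h_{31}(v)=h_{23}(\alpha u+\alpha'v)$ for all $u,v$. Setting $u=0$ and $v=0$ in turn shows that $h_{23}-h_{23}(0)$ is additive. By continuity, all three functions are affine. Thus $\log(\eta_r/\eta_1)=c_r^{\mathsf T}x+d_r$ for $r\le3$, with $c_1=0$ and $c_2,c_3$ independent.

**Step 3: this logit violates (7.2).** Let $w$ be the indicator of $\{1,2,3\}$ and $h(x)=\arg\max_{r\le3}c_r^{\mathsf T}x$. Take $f_0\propto1\{\|x\|\le a\}/(\eta_1+\eta_2+\eta_3)$, so that $T/a$ is uniform on the unit ball of $S$. As $a\to\infty$, $(T/a,Y)$ converges in total variation to $(T^*,Y^*)$ with $Y^*=h(T^*)$. Hence (7.2) holds for this limit.

As $\epsilon\to0$, the score $Y^*+\epsilon\zeta$ has $\lambda_{rs}\to1$ for all $r\ne s$. Since $\lambda_{rr}=1/3$ for every score, (2.1) shows that some $b^{\mathsf T}T^*$ has $\lambda_{rs}=1$ for all $r\neq s$. But each class is the intersection of the ball with a convex cone that has nonempty interior. Its projection is a nondegenerate interval containing $0$. Two of these three intervals share a subinterval, and for that pair $\lambda_{rs}<1$. This contradiction proves (c). ∎

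### 7.3 Proofs of Propositions 1 and 2

For Proposition 1, only necessity needs proof. Let $Z$ be uniform on $(0,1)$, and let $Y$ indicate the four intervals cut at $a$, $a+l$ and $a+l+\epsilon$. Let $W$ be obtained by exchanging the two middle intervals. Both scores determine $Y$ and have monotone odds, so their indices must be equal.

We have $\sum p_r(F_r-F)^2=F(1-F)-\sum p_rF_r(1-F_r)$. So a class occupying $[a,a+l]$ lowers $MV_\omega$ from $\int u(1-u)\omega(u)\,du$ by
$$\chi(a,l)=l^2\int_0^1u(1-u)\,\omega(a+lu)\,du .$$
Equality of the indices gives $\chi(a+\epsilon,l)-\chi(a,l)=O(\epsilon^2)$. Thus $\chi(\cdot,l)$ is continuous with zero right derivative, hence constant on $(0,1-l)$. Dividing by $l^2$ and letting $l\to0$ shows that $\omega$ is constant. ∎

For Proposition 2, put $\rho=b^{\mathsf T}\beta$. The classes are equally likely, and $\beta^{\mathsf T}X$ has class densities $\phi\pm2c\psi'$. Integration by parts shows that, for $b^{\mathsf T}X$, the difference $F_r-F$ is $\pm2c\rho$ times the $N(\rho t,1-\rho^2/2)$ density. With $x=\rho^2$, a Gaussian integral gives
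$$MV(b)\ \propto\ \frac{x}{\sqrt{(2-x)(6-x)}}\exp\Big(-\frac{2t^2x}{6-x}\Big).$$
This vanishes only at $x=0$. On $(0,1]$ its logarithmic derivative is at most $1.6/x-t^2/3$, which is negative for $x\ge5/t^2$. ∎

### 7.4 Proof of Theorem 3

Let $U,V$ be uniform on $(0,1)$ with any joint law, and let $I$ be the interval between them. Define
$$G_0(v)=\tfrac12v(1-v),\qquad G(v)=\mathbb E[(\tfrac12-U)1\{V\le v\}],\qquad \ell=\int_0^1(G_0^2-G^2),$$
$$\Gamma=\int_IG_0,\qquad D=\mathbb E(|I|\,\Gamma),\qquad J(t,v)=\min(t,v)-\mathbb P(U\le t,V\le v)\ge0 .$$

**Lemma 2.** *If $G(1/2)\ge0$, then $8\,\mathbb E\Gamma^2\le D\le105\,\ell$, and*
$$\sup_t\int_0^1J(t,v)\,dv\le7\sqrt D,\qquad\int_0^1G_0(v)^2\sup_tJ(t,v)^2\,dv\le D/8 .$$

*Proof.* The first bound follows from $G_0\le1/8$. Since $U$ and $V$ have the same law,
$$H(v):=G_0(v)-G(v)=\mathbb E[\,|v-U|\,1\{v\in I\}].$$
The centroid of a nonnegative concave function on an interval lies in the middle third. Hence $D/3\le\int G_0H\le D$.

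Any event $A$ satisfies $|\mathbb E(\frac12-U)1_A|\le G_0(\mathbb P A)$. Therefore $|G|\le G_0$, and $G$ is $\frac12$-Lipschitz. Let $v_0$ be the largest zero of $G$ in $[0,\frac12]$. On $[v_0,\frac12]$ we have $G\ge0$, so $G_0H\le G_0^2-G^2$. On $[3v_0/4,v_0]$ we have $G_0\ge3v_0/16$ and $|G|\le v_0/8$. Using also $G_0H\le v^2/2$, we get
$$\int_0^{v_0}G_0H\le\frac{v_0^3}6\le35\cdot\frac{5v_0^3}{1024}\le35\int_0^{v_0}(G_0^2-G^2).$$
The same argument applies on $[\frac12,1]$. Thus $D\le105\,\ell$.

Next, $\int J(t,v)\,dv=\mathbb E[(V-U)1\{U\le t\}]=\mathbb E[\,|V-t|\,1\{t\in I\}]$. The event $|I|\le\epsilon$ contributes at most $\epsilon^2$, since $V$ is uniform. Its complement contributes at most $12D/\epsilon^2$, since $\Gamma\ge|I|^2/12$. Optimizing over $\epsilon$ gives the bound $7\sqrt D$.

Finally, $J(t,v)\le J(v,v)$. The events $\{U\le v<V\}$ and $\{V\le v<U\}$ each have probability $J(v,v)$. As $U$ is uniform, each contributes at least $J(v,v)^2/2$ to $H(v)$. So $\sup_tJ(t,v)^2\le H(v)$, and the last bound follows. ∎

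We also use three published facts.

- **(F1)** A degenerate U-statistic $S_n$ of order two, with kernel bounded by one, satisfies $\mathbb P(n|S_n|>t)\le c_1e^{-c_2t}$ with absolute constants (Arcones and Giné, 1993, Proposition 2.3).
- **(F2)** For any probability $P$, a class of sets of VC dimension $q$ contains an $\epsilon$-net in $L^1(P)$ of size at most $e(q+1)(2e/\epsilon)^q$ (Haussler, 1995).
- **(F3)** Let a class of sets have shatter coefficient $\mathcal S$, and let $P_m$ be the empirical law of $m$ i.i.d. points. With probability at least $1-4\mathcal S(2m)e^{-mx^2/4}$, every set $A$ in the class satisfies $P_mA-PA\le x\sqrt{P_mA}$, and hence $P_mA\le2PA+x^2$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

Below, $C$ depends only on $\gamma$ and $L$. In Steps 1–3 we fix $b$ and put $U=U_\beta$, $V=U_b$ and $\Delta(b)=MV(\beta)-MV(b)$. Replacing $b$ by $-b$ changes the sign of $G(1/2)$ but leaves $MV$, $MV_n$ and $\delta$ unchanged. So we may assume $G(1/2)\ge0$.

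**Step 1: curvature.** Let $Y^*$ be binary with success probability $U$ given $X$. Then $MV(U|Y^*)-MV(V|Y^*)=4\ell$. For this response, (7.1) reads
$$\mathbb E\big[(U_4-U_1)(U_3-U_2)1_A+(U_3-U_1)(U_4-U_2)1_{A'}\big]=12\,\ell .$$
Applying (7.1) to $Y$ and using Condition (1) gives $\Delta(b)\ge\gamma\ell$. Also $|\cos\pi U-\cos\pi V|\le8\pi\Gamma$, because $\sin\pi v\le8G_0(v)$. Lemma 2 now yields
$$\delta^2(b,\beta)\le8\pi^2D,\qquad D\le105\,\Delta(b)/\gamma.\tag{7.3}$$
This proves the first inequality of the theorem.

**Step 2: decomposition.** Let $F_r(v)=v+g_r(v)$ be the distribution function of $V$ in class $r$, and let $g_r^0$ be the analogue of $g_r$ for $U$. Let $n_r$ be the class counts. Expanding $\hat F_r^2$ around $F_r$ gives $MV_n(b)=A_n(b)+B_n(b)-n^{-3}\sum_{j\le n}j^2$, where
$$A_n(b)=\frac1{n^2}\sum_{i,j}\big[2F_{Y_i}(V_j)1\{V_i\le V_j\}-F_{Y_i}(V_j)^2\big],$$
$$B_n(b)=\frac1{n^2}\sum_{j}\sum_rn_r\{\hat F_r(V_j)-F_r(V_j)\}^2\ge0 .$$

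Fix $j$, and condition on the labels and on $V_j$. Form $\tilde F_r$ by replacing observation $j$ with an independent draw from its class. The variables $\zeta_r=\sqrt{n_r}\{\tilde F_r(V_j)-F_r(V_j)\}$ are independent. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1/4$, so $\mathbb Ee^{\zeta_r^2}\le\sqrt2$. The $j$th inner sum in $B_n$ is at most $2+2\sum_r\zeta_r^2$. Jensen's inequality over $j$ gives
$$\mathbb E\exp\{nB_n(b)/2\}\le e\,2^{R/2}.\tag{7.4}$$

**Step 3: variance.** Up to $O(1/n)$, the difference $A_n(b)-A_n(\beta)$ is a bounded U-statistic with mean $-\Delta(b)$. Its linear Hoeffding term is the centred sample mean of $\Psi_b(V,Y)-\Psi_\beta(U,Y)$. Adding the two conditional means of the kernel, and using $\sum p_sg_s=0$, gives
$$\Psi_b(v,r)=1+2\int_v^1g_r-\int_0^1F_r^2+\sum_sp_sg_s(v)^2 .$$
The class densities of $U$ and $V$ are at most $L$, so $|g_r|,|g_r^0|\le4LG_0$. It follows that $|\partial_v\Psi_\beta|\le CG_0$, and hence
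$$|\Psi_\beta(V,r)-\Psi_\beta(U,r)|\le C\,\Gamma .$$
Moreover,
$$g_r(v)-g_r^0(v)=\mathbb E\big[a_r(U)(1\{V\le v\}-1\{U\le v\})\big]=\int J(t,v)\,da_r(t).$$
By Condition (2),
$$|\Psi_b(v,r)-\Psi_\beta(v,r)|\le C\sup_t\int J(t,u)\,du+C\,G_0(v)\sup_tJ(t,v).$$
Lemma 2 and (7.3) now show that $\mathbb E\{\Psi_b(V,Y)-\Psi_\beta(U,Y)\}^2\le C\Delta(b)$.

Apply Bernstein's inequality to the linear term, (F1) to the degenerate term and (7.4) to $B_n(b)$, and use $B_n(\beta)\ge0$. For $t\ge1$, with probability at least $1-Ce^{-t}$,
$$MV_n(b)-MV_n(\beta)\le-\tfrac12\Delta(b)+C(t+R)/n.\tag{7.5}$$

**Step 4: discretization.** We may assume $q\le n/2$, since $\Delta\le1/6$. Put $\mathcal H=q\log(en/q)+\log\binom pq$. Let $\tau(b,b')$ be the probability that $b$ and $b'$ order $X_1,X_2$ differently, and let $\tau_n(b,b')$ be the corresponding proportion of sample pairs.

Exchanging two adjacent observations changes $MV_n$ by at most $2/n^2$. Hence $|MV_n(b)-MV_n(b')|\le\tau_n(b,b')$ in the absence of ties. Letting $n\to\infty$ gives $|MV(b)-MV(b')|\le\tau(b,b')$.

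Apply (F2) to homogeneous half-spaces under the law of $X_1-X_2$, separately on each support of size $q$. This gives a $(q/n)$-net $\mathcal N$ for $\tau$ with $\log|\mathcal N|\le C\mathcal H$. Choose $b'\in\mathcal N$ in the same coordinate subspace as $\hat\beta$, with $\tau(\hat\beta,b')\le q/n$.

The statistic $\tau_n$ is an average, over permutations of the sample, of empirical means based on $m=\lfloor n/2\rfloor$ independent pairs. By Sauer's lemma, the relevant symmetric differences of half-spaces have $\mathcal S(2m)\le\binom pq(2em/q)^{2q}$. Jensen's inequality and (F3), applied to the supremum over such pairs of vectors with $\tau\le q/n$, give $\mathbb E\tau_n(\hat\beta,b')\le C\mathcal H/n$.

Since $MV_n(\hat\beta)\ge MV_n(\beta)$,
$$\tfrac12\Delta(b')\le\max_{b\in\mathcal N}\big\{MV_n(b)-MV_n(\beta)+\tfrac12\Delta(b)\big\}+\tau_n(\hat\beta,b').$$
By (7.5) and a union bound, the right side has expectation at most $C(\mathcal H+R)/n$. Finally, $\Delta(\hat\beta)\le\Delta(b')+q/n$.

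**Step 5: spherical designs.** Here $\kappa(\vartheta)=\|\cos\pi U_b-\cos\pi U_\beta\|_2$ depends only on the angle $\vartheta$ between $b$ and $\beta$, and is subadditive. Both scores are the same odd monotone function of their projections. Given $\beta^{\mathsf T}X=z$, the variable $b^{\mathsf T}X$ is symmetric about $z\cos\vartheta$. So the correlation of the scores is nonnegative for acute angles and nonpositive for obtuse ones.

For $0<\vartheta\le\pi/2$, take $j=\lfloor\pi/\vartheta\rfloor$, so that $j\vartheta\in[\pi/2,\pi]$. Then $1\le \kappa(j\vartheta)\le j\kappa(\vartheta)=j\,\delta(b,\beta)$, and so $\vartheta\le\pi\delta(b,\beta)$. ∎

### 7.5 Proof of Theorem 4

Let $K=\lfloor(p-1)/3\rfloor\ge p/6$. Let $N$ be the least integer with $N\ge2^{16}$ and $N^{3/2}\log N\ge80n/K$, and put $\alpha=N^{-1/2}$. Then $N^{3/2}\log N\le Cn/K$ and $\log N\ge c\log(en/K)$. Hence
$$\alpha^3\ge c\,p\log(en/p)/n.\tag{7.6}$$

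Let $X^0=(T,\Xi)$, where $T$ is uniform on $(0,1)$ and independent of $\Xi\in\mathbb R^{p-1}$. Group $3K$ coordinates of $\Xi$ into $K$ blocks, and put $\theta_j=2\pi j/N$. With probability $1-\alpha$, set $\Xi=0$. Otherwise choose a block $l$ and an index $j\le N$ uniformly. Put $(\cos\theta_j,\sin\theta_j,1)$ in block $l$ and zeros elsewhere.

For $\nu\in\{1,\dots,N\}^K$, let $b_\nu$ have first coordinate $1$ and $l$th block $B(\cos\theta_{\nu_l},\sin\theta_{\nu_l},-1)$. Normalizing $b_\nu$ does not affect ranks. Call an observation *high* for $\nu$ if $\Xi=0$ or $j=\nu_l$. Then $b_\nu^{\mathsf T}X^0=T$ for high observations, and for large $B$ it is negative for all others. With $\alpha'=\alpha(1-1/N)$, the rank $U_\nu$ equals $\alpha'+(1-\alpha')T$ on high observations and is at most $\alpha'$ otherwise.

Greedy packing gives a set of $M\ge N^K/(2^KN^{K/2})\ge N^{K/4}$ words with pairwise Hamming distances at least $K/2$. Fix two of them, $\nu$ and $\nu'$. The probability of being high for exactly one lies in $[\alpha^3,2\alpha^3]$, and that of being high for neither is at most $\alpha$. Therefore
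$$\mathbb E(U_\nu-U_{\nu'})^2\le3\alpha^3 .$$
By the chi-square bound, the Kullback–Leibler divergence per observation is at most $4\alpha^3$.

If an observation is high for exactly one word and $T\ge1/2$, the two cosine scores differ by at least $1/\sqrt2$. Their mean squared difference thus lies between $\alpha^3/4$ and $3\pi^2\alpha^3<1$. The upper bound shows that their correlation is positive, so $\delta^2(b_\nu,b_{\nu'})\ge\alpha^3/4$.

To obtain a density, let $X$ be $X^0$ plus a small multiple of an independent standard normal vector. Each $b_\nu^{\mathsf T}X^0$ has a continuous law, so the finitely many ranks converge almost surely as the noise vanishes. For small noise, the divergences are at most $5\alpha^3$ and the squared distances are at least $\alpha^3/5$.

By the choice of $N$, both $5n\alpha^3$ and $\log2$ are at most $\frac14\log M$. Fano's inequality shows that every test among the $M$ words has maximal error probability at least $1/2$. Since $\delta$ is a pseudometric, every estimator has maximal risk at least $\alpha^3/40$. Now apply (7.6). ∎
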